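\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\usepackage[noadjust]{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand{\T}{\mathcal{T}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\jj}{\mathsf{j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Consistent and rate-optimal localization of pulses of arbitrary unknown shape from multiple snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the localization of $S$ overlapping copies of an unknown pulse from $M$ noisy Fourier measurements in each of $L$ snapshots, where the amplitude matrix is only assumed to have full row rank. The error bound of Kalra and Lee for ESPRIT consists of a noise term of order $\sigma/\sqrt L$ and a bias, which persists without noise and is small only if the spectrum of the pulse varies slowly. We construct an estimator that recovers the locations, up to the unavoidable common shift, with no such bias. It needs no smoothness of the spectrum and covers every configuration that satisfies the same separation condition. At the noise levels allowed by the earlier bound, its error is of order $\sigma/(M^{3/2}\sqrt L)$, and for large $M$ it tolerates much stronger noise. For random sub-arrays, the error is inversely proportional to the aperture. A minimax lower bound matches both results up to factors that depend only, and polynomially, on $S$ and the dynamic range of the spectrum. The estimator solves polynomially many semidefinite feasibility problems.
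\end{abstract}

\section{Introduction}
Suppose that $L$ snapshots
\[
y_l(t)=\sum_{k=1}^S x_{k,l}\,g(t-\tau_k),\qquad l=1,\dots,L,
\]
are observed through noisy Fourier measurements. The complex pulse $g$, the amplitude matrix $\bm X=(x_{k,l})$, and the set $\T=\{\tau_k\}_{k=1}^S$ of $S\ge2$ locations are all unknown, and we wish to estimate $\T$. We take the observation window as the unit of time. Thus $\T$ lies in $\mathbb T=\mathbb R/\mathbb Z$, and the Fourier transform $G$ of $g$ is sampled at integers. The same model describes direction finding with uncalibrated sensors, where $G(m)$ is the complex gain of sensor $m$.

If the amplitudes are uncorrelated, the Toeplitz structure of the calibrated covariance can be used to find $G$ \cite{PK,ELT}. If $\bm X$ merely has full row rank, the usual tools are ESPRIT \cite{RK} and its variants \cite{BD,ASO,SG}. Kalra and Lee \cite{KL} gave a non-asymptotic analysis in this second setting. To state it, let $\Delta$ be the minimum separation of $\T$, let $\sigma^2$ be the noise variance, let $0<G_{\min}\le|G(m)|\le G_{\max}$ at the sampled frequencies, and put
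\begin{equation}\label{eq:params}
\rho=\frac{G_{\max}}{G_{\min}},\qquad \bm R_{\bm X}=\frac{\bm X\bm X^*}{L},\qquad \nu=\frac{\sigma^2}{G_{\min}^2\lambda_S(\bm R_{\bm X})}.
\end{equation}
For the frequencies $0,\dots,M$, with $M\ge3/\Delta+2$ and, for simplicity, $M\ge4\rho^2S$, their Theorem III.1 states that with high probability the matching distance between $\T$ and the ESPRIT estimate is at most a constant times
\begin{equation}\label{eq:KL}
\rho\sqrt{\frac{\nu}{L}}\left(\rho\,\kappa^{1/2}(\bm R_{\bm X})\vee\sqrt{\frac{\nu}{M}}\right)+\rho\,\frac{\max_m|G(m+1)-G(m)|}{G_{\min}},
\end{equation}
provided that
\begin{equation}\label{eq:KLcond}
L\ge S\vee C\left(\nu^2/M\vee\nu\rho^2\kappa(\bm R_{\bm X})\right).
\end{equation}
The first term of \eqref{eq:KL} does not tend to zero as $M$ grows. The second does not tend to zero with the noise, and it makes the bound vacuous when the phases of $G$ are arbitrary.

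\noindent\textbf{Contributions: }
The data cannot distinguish a delay of the pulse from a common shift of the locations. We show that this is the only obstruction to locating the pulses. For fixed $S$ and $\rho$, and above a threshold on $L$, the minimax error modulo a common shift is of order
\begin{equation}\label{eq:eps}
\frac{\varepsilon(M)}{M},\qquad\text{where}\quad \varepsilon(M):=\sqrt{\frac{\nu}{ML}}+\frac{\nu\sqrt{M+L}}{ML}.
\end{equation}
The upper bound (Theorem~\ref{thm:uniform}) improves on \eqref{eq:KL} and \eqref{eq:KLcond} in three ways. The bias disappears. The noise term gains a factor $M^{-3/2}$ and no longer involves $\kappa(\bm R_{\bm X})$. The requirement $L\gtrsim\nu$ is relaxed to $L\gtrsim\nu\sqrt{\log(M)/M}$. For about $M$ random doublets in an aperture $\widetilde M$, the error is of order $\varepsilon(M)/\widetilde M$ (Theorem~\ref{thm:random}). Theorem~\ref{thm:lower} gives the lower bound for both designs. No genericity is assumed: $\T$ may be periodic, or have repeated or nearly repeated differences.

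These results concern a new estimator, which costs more than ESPRIT and uses $\sigma$ together with upper bounds on $\rho$ and $\nu$. Our condition on $L$ is weaker than \eqref{eq:KLcond} once $M$ exceeds about $\rho^6S^2$, but it can be stronger for smaller $M$.

\noindent\textbf{Related Work: }
Most recent progress concerns a known pulse. Multi-snapshot ESPRIT for Dirac pulses is analyzed in \cite{LZGL,HL}, and guarantees for general known pulses are given in \cite{GKFL,KFL}. The exponent $-3/2$ of $M$ was obtained for Dirac pulses and one snapshot in \cite{DELZ,FLL}. For an unknown pulse, Eldar, Liao, and Tang \cite{ELT} prove stability for uncorrelated random amplitudes. When the locations lie on the DFT grid, identifiability for non-periodic supports is due to Li, Lee, and Bresler \cite{LLB}, and Wang et al.\ \cite{WGYCS} analyze an algorithm for i.i.d.\ Gaussian amplitudes. We know of no earlier finite-sample bound without bias for off-grid locations, an unstructured pulse, and general full-rank amplitudes.

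When $\bm X$ is diagonal, our problem becomes that of aligning shifted copies of an unknown signal \cite{KC,GLM}, where a term quadratic in the noise is a familiar phenomenon. Searching for a drop in rank goes back to MUSIC \cite{Sch} and its rank-reduction variant for partly calibrated arrays \cite{PGW}. Lemma~\ref{lem:uniform} is a discrete relative of the Ingham inequalities with a weakened gap condition \cite{BKL}. The first step of Lemma~\ref{lem:noise} follows the idea of Cai and Zhang \cite{CZ} that left and right singular subspaces should be bounded separately. Splitting Gaussian noise into independent copies is a standard device, as are the two-point and second-moment methods that we use for the lower bounds.

\noindent\textbf{Notation: }
We write $\bm A^*$, $\norm{\bm A}$, $\sigma_k(\bm A)$, $\lambda_k(\bm A)$, and $\kappa(\bm A)$ for the adjoint, spectral norm, $k$th largest singular value, $k$th largest eigenvalue, and condition number. Also $a\vee b=\max(a,b)$, $[n]=\{1,\dots,n\}$, and $|\cdot|_{\mathbb T}$ is the wrap-around distance. Constants $C,c$ and those hidden in $\lesssim$ are absolute, except that they may depend on $\gamma$ in statements that assume $\gamma$-stability (defined below). The matching distance and its shift-invariant version are
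\[
\md(\T,\widehat\T)=\min_{\pi}\max_k|\tau_k-\widehat\tau_{\pi(k)}|_{\mathbb T},\qquad \md_*(\T,\widehat\T)=\min_{a\in\mathbb T}\md(\T,\widehat\T+a),
\]
where $\pi$ ranges over permutations of $[S]$.

\noindent\textbf{Organization: }
Section~\ref{sec:det} defines the estimator and gives a deterministic error bound. Sections~\ref{sec:uniform} and~\ref{sec:random} apply it to uniform and random sampling. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists what remains open. The proofs are in the Appendix.

\section{Perturbation analysis of shift matching with unknown pulse shape}\label{sec:det}
Let $\Omega\subset\{0,\dots,B\}$ be the set of sampled frequencies and $N=|\Omega|$. Put $\bm\phi(t)=(e^{-\jj2\pi mt})_{m\in\Omega}$, $\bm\Phi=[\bm\phi(\tau_1),\dots,\bm\phi(\tau_S)]$, and $\bm G=\diag(G(m))_{m\in\Omega}$. The noise-free data are
\[
\bm Y=\bm G\bm\Phi\bm X\in\mathbb C^{N\times L}.
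\]
Let $\bm U$ be an orthonormal basis of the signal subspace, that is, of the range of $\bm G\bm\Phi$, and let $\bm P^\perp=\bm I-\bm U\bm U^*$.

ESPRIT compares the signal subspace with its shift in frequency. That shift does not commute with $\bm G$, which causes the bias in \eqref{eq:KL}. We use shifts in time,
\[
\bm E_\theta=\diag(\bm\phi(\theta))=\exp(-\jj2\pi B\theta\bm\Lambda),\qquad\bm\Lambda=\diag(m/B)_{m\in\Omega}.
\]
These satisfy $\bm E_\theta\bm G\bm\phi(t)=\bm G\bm\phi(t+\theta)$ for every $\bm G$. Hence $\bm E_\theta$ keeps the $k$th pulse in the signal subspace whenever $\theta\in\T_k:=\T-\tau_k$. It suffices to recover any one of the sets $\T_k$. Write
\[
\mathcal D=\bigcup_k\T_k,\quad d(\theta,\alpha)=B|\theta-\alpha|_{\mathbb T},\quad\psi_k(\theta)=\min\{1,d(\theta,\T_k)\},\quad\bm\Psi(\theta)=\diag(\psi_k(\theta))_{k\in[S]}.
\]
For $\gamma\ge1$, we call $(\Omega,\T)$ \emph{$\gamma$-stable} if $B\Delta\ge3$ and
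\begin{gather}
\gamma^{-1}\sqrt N\le\sigma_S(\bm\Phi)\le\norm{\bm\Phi}\le\gamma\sqrt N,\label{eq:stab1}\\
\norm{\bm E_\theta\bm\Phi\bm c-\bm\Phi\bm d}\ge\gamma^{-1}\sqrt N\,\norm{\bm\Psi(\theta)\bm c}\qquad\text{for all }\theta\in\mathbb T,\ \bm c,\bm d\in\mathbb C^S.\label{eq:stab2}
\end{gather}
This property does not involve the pulse. We will verify it, with an absolute constant $\gamma$, for both sampling designs.

For $p=0,1$ let $\bm A_p(\theta)=\bm U^*\bm\Lambda^p\bm E_\theta\bm U$, and define the $2S\times S$ residual
\begin{equation}\label{eq:R}
\bm R(\theta)=\begin{bmatrix}\bm A_0(0)-\bm A_0(\theta)^*\bm A_0(\theta)\\ \bm A_1(0)-\bm A_1(\theta)^*\bm A_0(\theta)\end{bmatrix}
=\begin{bmatrix}\bm U^*\bm E_\theta^*\\ \bm U^*\bm E_\theta^*\bm\Lambda\end{bmatrix}\bm P^\perp\bm E_\theta\bm U .
\end{equation}
The first block alone degenerates quadratically near $\mathcal D$, and the second restores linear growth. The matrices $\bm A_p$ are averages over all frequencies, so they can be estimated much more accurately than $\bm U$.

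The points at which $\bm R$ loses rank form the difference set $\mathcal D$, which in general does not determine $\T$. We must select $S$ of them that share a null vector, even though distinct differences can be arbitrarily close. The following procedure, which we call \emph{shift matching}, does this.

The input is an estimate $\widehat{\bm R}(\cdot)$ and a tolerance $\delta>0$. With the constant $C_1\ge1$ of Lemma~\ref{lem:residual}, set
\[
n=\lfloor\log_2S\rfloor+1,\qquad\mu=3C_1\rho^3\delta,\qquad r=4\mu\sqrt n,\qquad w=2(n+1)r.
\]
Take the uniform grid on $\mathbb T$ whose size is the power of two in $[9B/\delta,18B/\delta)$. Let $\mathcal C$ consist of the grid points with $\sigma_S(\widehat{\bm R}(\theta))\le2\delta$. A \emph{list} $\mathcal L$ is a sequence of pairs $(\alpha,+)$ or $(\alpha,-)$ with $\alpha\in\mathcal C$. Such a pair asserts that there is, or is not, a location near $\alpha$. A list of length $\ell$ is \emph{feasible} if there are positive semidefinite $S\times S$ matrices $\bm W$ and $(\bm W_\theta)_{\theta\in\mathcal C}$ such that
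\begin{subequations}
\begin{align}
&\textstyle\tr\bm W=1,\qquad\sum_\theta\bm W_\theta=S\bm W,\label{eq:mass}\\
&\textstyle\sum_{\theta\in J}\bm W_\theta\preceq\bm W&&\text{for each closed arc $J$ of length $2/B$},\label{eq:pack}\\
&\tr\big(\widehat{\bm R}(\theta)\bm W_\theta\widehat{\bm R}(\theta)^*\big)\le4\delta^2\tr\bm W_\theta&&\text{for each }\theta\in\mathcal C,\label{eq:fit}\\
&\textstyle\sum_{d(\theta,\alpha)\le(\ell+1/2)r}\bm W_\theta=\bm W&&\text{for each }(\alpha,+)\in\mathcal L,\label{eq:plus}\\
&\textstyle\sum_{d(\theta,\alpha)\le w-(\ell+1/2)r}\bm W_\theta=\bm0&&\text{for each }(\alpha,-)\in\mathcal L.\label{eq:minus}
\end{align}
\end{subequations}
Only arcs that start at a point of $\mathcal C$ are needed in \eqref{eq:pack}. Starting from the empty list, process lists of length less than $n$ in breadth-first order:
\begin{enumerate}
\item For the current list $\mathcal L$, compute $\mathcal P=\{\alpha\in\mathcal C:\mathcal L+(\alpha,+)\text{ is feasible}\}$.
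\item If $\mathcal L+(\alpha,-)$ is feasible for some $\alpha\in\mathcal P$, choose one such $\alpha$ and append both lists $\mathcal L+(\alpha,\pm)$ to the queue.
\item Otherwise stop, and return a maximal subset $\widehat\T\subset\mathcal P$ whose points are at mutual distance $d>1$.
\end{enumerate}

\begin{proposition}\label{prop:det}
Let $(\Omega,\T)$ be $\gamma$-stable. There is $c>0$ with the following property. Suppose that $\rho^3\delta\sqrt{S\log S}\le c$ and that, for some choice of the basis $\bm U$,
\begin{equation}\label{eq:hyp}
\sup_{d(\theta,\mathcal D)\le1}\norm{\widehat{\bm R}(\theta)-\bm R(\theta)}\le\delta,\qquad\sup_{\theta\in\mathbb T}\norm{\widehat{\bm R}(\theta)-\bm R(\theta)}\le c\rho^{-3}.
\end{equation}
Then shift matching returns $S$ points, and
\[
\md_*(\T,\widehat\T)\lesssim\frac{\rho^3\delta\log^{3/2}S}{B}.
\]
It can be run with $O(\rho^3B+\rho^3S^2\log(1/\delta))$ evaluations of $\widehat{\bm R}$ and $O(\rho^3S^3)$ feasibility problems, each with $O(\rho^3S^2)$ matrix variables.
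\end{proposition}

For example, let $\widehat{\bm U}$ be any estimate of $\bm U$ with orthonormal columns. Substituting it in \eqref{eq:R} gives $\norm{\widehat{\bm R}-\bm R}\le9\norm{\widehat{\bm U}-\bm U}$. This yields a counterpart of \cite[Proposition II.1]{KL} with no model-error term and an additional factor $1/B$. In particular, noise-free data determine $\T$ up to a shift.

\begin{remark}
Replacing $G(m)$ by $G(m)e^{-\jj2\pi am}$ and $\T$ by $\T-a$ leaves $\bm Y$ unchanged. If $G\equiv1$ and $|a|\le\Delta/2$, the new spectrum has increments at most $2\pi|a|$, while $\md(\T,\T-a)=|a|$. So no estimator can remove the second term of \eqref{eq:KL} in the metric $\md$. On the other hand, let $\T'$ be the ESPRIT estimate and choose $a$ to minimize $\md(\T',\widehat\T+a)$. The triangle inequality gives $\md(\T,\widehat\T+a)\le2\,\md(\T,\T')+\md_*(\T,\widehat\T)$. Thus one can keep the absolute accuracy of ESPRIT while confining its bias to a single common shift.
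\end{remark}

\section{Shift matching with uniform sampling}\label{sec:uniform}
From now on we observe $\widehat{\bm Y}=\bm Y+\bm Z$, where $\bm X$ is deterministic with full row rank and $\bm Z$ has i.i.d.\ circular Gaussian entries of variance $\sigma^2>0$. To exploit the averaging in $\bm A_p$, we estimate these matrices directly.

Draw an independent copy $\bm Z'$ of the noise and put $\widehat{\bm Y}_\pm=\widehat{\bm Y}\pm\bm Z'$. These two matrices are independent, with noise variance $2\sigma^2$. Let $\widehat{\bm V}$ contain the $S$ leading right singular vectors of $\widehat{\bm Y}_-$, and let $\bm F=\widehat{\bm Y}_+\widehat{\bm V}$. For diagonal $\bm D$ define
\begin{equation}\label{eq:Ahat}
\bm C(\bm D)=\bm F^*\bm D\bm F-2\sigma^2\tr(\bm D)\bm I_S,\qquad
\widehat{\bm A}_p(\theta)=\bm C(\bm I)^{-1/2}\,\bm C(\bm\Lambda^p\bm E_\theta)\,\bm C(\bm I)^{-1/2}.
\end{equation}
Form $\widehat{\bm R}$ from $\widehat{\bm A}_0,\widehat{\bm A}_1$ by the first expression in \eqref{eq:R}. Given a confidence parameter $u\ge1$, run shift matching with $\delta=C_2\varepsilon(N)\sqrt{S+u}$, where $\varepsilon$ is defined in \eqref{eq:eps} and $C_2$ is the constant of Lemma~\ref{lem:noise}. If a step is undefined, the output is arbitrary. The parameters $\rho$ and $\nu$ may be replaced throughout by known upper bounds.

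We first consider the frequencies used by ESPRIT with maximally overlapping sub-arrays.

\begin{theorem}\label{thm:uniform}
Let $\Omega=\{0,\dots,M\}$ with $M\ge3/\Delta+2$, and let $G$ be arbitrary subject to $G_{\min}\le|G|\le G_{\max}$ on $\Omega$. Put $Q=\rho^6S(S+u+\log M)\log S$. There is an absolute constant $C$ such that if
\begin{equation}\label{eq:cond}
L\ge S\vee C\left(\frac{\nu^2}{M}+\nu\sqrt{\frac QM}+\frac QM\Big(\nu+\frac{\nu^2}{M}\Big)\right),
\end{equation}
then, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:main}
\md_*(\T,\widehat\T)\lesssim\frac{\rho^3\sqrt{(S+u)\log^3S}}{M}\left(\sqrt{\frac{\nu}{ML}}+\frac{\nu\sqrt{M+L}}{ML}\right).
\end{equation}
\end{theorem}

The bound tends to zero if $\sigma\to0$, if $L\to\infty$, or if $M\to\infty$, the other parameters being fixed. To compare it with \eqref{eq:KL}, fix $u$ and denote the first term of \eqref{eq:KL} by $e_0$. Under \eqref{eq:KLcond} we have $\varepsilon(M)\lesssim e_0/(\rho\sqrt M)$, so the right-hand side of \eqref{eq:main} is at most a constant times
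\[
e_0\,\rho^2\sqrt{S\log^3S}\;M^{-3/2}.
\]
As $M\ge4\rho^2S$ in \eqref{eq:KL}, this is $O(e_0/\sqrt M)$ whenever both results apply, however large $S$ and $\rho$ are.

For $M\ge Q$, condition \eqref{eq:cond} reduces, up to the constant, to $L\ge S\vee C(\nu^2/M+\nu\sqrt{Q/M})$. For fixed $S$, $\rho$, $u$, and $L$, it allows $\nu$ to grow like $\sqrt{M/\log M}$, whereas \eqref{eq:KLcond} requires $\nu$ to stay bounded.

\section{Shift matching with random-doublet sub-arrays}\label{sec:random}
When sensors are expensive, Kalra and Lee propose to sample random pairs of adjacent frequencies from a large aperture. Let $\beta_1,\dots,\beta_{\widetilde M}$ be independent Bernoulli variables with mean $M/\widetilde M$, independent of the noise, and put
\begin{equation}\label{eq:doublets}
\Omega=\bigcup_{i:\,\beta_i=1}\{i-1,i\},\qquad B=\widetilde M.
\end{equation}
Here $G_{\min}$ and $G_{\max}$ in \eqref{eq:params} are bounds over the whole aperture.

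\begin{theorem}\label{thm:random}
There is an absolute constant $C$ such that the following holds. Let $\Omega$ be given by \eqref{eq:doublets}, with $\widetilde M\ge3/\Delta+2$ and $CS\log\widetilde M\le M\le\widetilde M$. Suppose that \eqref{eq:cond} holds with $Q=\rho^6S(S+u+\log\widetilde M)\log S$. Then, with probability at least $1-e^{-u}-1/\widetilde M$,
\[
\md_*(\T,\widehat\T)\lesssim\frac{\rho^3\sqrt{(S+u)\log^3S}}{\widetilde M}\left(\sqrt{\frac{\nu}{ML}}+\frac{\nu\sqrt{M+L}}{ML}\right).
\]
\end{theorem}

The corresponding bound in \cite[Theorem IV.1]{KL} has a bias and a noise term of order at least $\rho^4\sqrt{\nu/L}$. There the aperture serves only to meet the separation condition. Here it also divides the error. Our requirement on the number of sensors has $\log\widetilde M$ where theirs has $\log M$.

\section{Lower bounds}\label{sec:lower}
The next theorem applies to every sampling pattern. It uses only instances with $\rho=\kappa(\bm R_{\bm X})=1$.

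\begin{theorem}\label{thm:lower}
Let $\Omega\subset\{0,\dots,B\}$ have $N$ elements, with $B\ge6S$ and $L\ge S$. Fix $G_{\min},\lambda,\sigma>0$, and consider instances with $|G|=G_{\min}$ on $\Omega$ and $\bm R_{\bm X}=\lambda\bm I$. Let $\widehat\T$ be any, possibly randomized, estimator.
\begin{enumerate}
\item[(a)] There is such an instance with $B\ge3/\Delta+2$ for which, with probability at least $1/4$,
\[
\md_*(\T,\widehat\T)\ge\frac cB\min\left\{1,\ \sqrt{\frac{\nu}{NL}}+\frac{\nu\sqrt{N+L}}{NL\sqrt S}\right\}.
\]
\item[(b)] If $NL\le\nu^2/(256S^2)$, then for any two location sets $\T_0,\T_1$ there is such an instance with $\T\in\{\T_0,\T_1\}$ for which $\md_*(\T,\widehat\T)\ge\md_*(\T_0,\T_1)/2$ with probability at least $2/5$.
\end{enumerate}
\end{theorem}

By part (a), for fixed $u$ the bounds of Theorems~\ref{thm:uniform} and~\ref{thm:random} are optimal up to a factor $O(\rho^3S\log^{3/2}S)$ throughout their range of validity. No logarithm of $M$, $\widetilde M$, or $L$ is lost. Part (b), a routine complement, shows that the term $\nu^2/M$ in \eqref{eq:cond} cannot be dropped.

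\section{Conclusion and Discussions}\label{sec:concl}
Separated pulses of arbitrary unknown shape can be located consistently, up to a common shift, as soon as the amplitude matrix has full row rank and the sampled spectrum does not vanish. For fixed $S$ and $\rho$, we determined the minimax rate jointly in the noise level, the number of snapshots, the number of measurements, and the aperture.

We do not know the optimal powers of $S$ and $\rho$, and we have not treated spectral zeros or an unknown noise variance. The complexity statement counts semidefinite programs; we have not studied their numerical performance. Finally, our results concern the locations only. If $\T+1/q=\T$, multiplying $G$ by a nonvanishing $q$-periodic sequence preserves the signal subspace. Hence no analogous guarantee for the pulse can hold for all configurations.

\appendix
\subsection{Proof of Proposition~\ref{prop:det}}
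We first show that the residual controls the distances $\psi_k$. Define the invertible matrix $\bm H$ by $\bm U\bm H=\bm G\bm\Phi/(\gamma G_{\max}\sqrt N)$. By \eqref{eq:stab1}, $\norm{\bm H}\le1$. Let $\bm e_k$ denote the standard basis vectors.

\begin{lemma}\label{lem:residual}
We have $\bm R(\theta)\bm H\bm e_k=\bm0$ for $\theta\in\T_k$, and $\norm{\bm R(\theta)-\bm R(\alpha)}\le18\,d(\theta,\alpha)$. Moreover, there is $C_1\ge1$ depending only on $\gamma$ such that
\begin{equation}\label{eq:coercive}
\norm{\bm\Psi(\theta)\bm c}\le C_1\rho^3\norm{\bm R(\theta)\bm H\bm c}\qquad\text{for all }\theta,\bm c.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first claim follows from the second expression in \eqref{eq:R}. Since $\norm{\bm A_p}\le1$ and $\norm{\bm A_p'}\le2\pi B$, we have $\norm{\bm R'}\le4\sqrt2\pi B<18B$, which gives the second.

Fix $\theta,\bm c$, abbreviate $\bm\Psi=\bm\Psi(\theta)$, and put $\bm b=\bm P^\perp\bm E_\theta\bm U\bm H\bm c$. For some $\bm d$ this vector equals $\bm G(\bm E_\theta\bm\Phi\bm c-\bm\Phi\bm d)/(\gamma G_{\max}\sqrt N)$. By \eqref{eq:stab2},
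\begin{equation}\label{eq:blow}
\norm{\bm b}\ge\norm{\bm\Psi\bm c}/(\gamma^2\rho).
\end{equation}
Let $a=1/(2e^{2\pi}\gamma^2\rho)$, and call $k$ near if $\psi_k(\theta)<a$. For near $k$, write $\tau_k+\theta=\tau_j+\eta_k/B$ modulo one, with $|\eta_k|=\psi_k(\theta)$. For other $k$, put $\eta_k=0$. For near $k$, the vector $\exp(\jj2\pi\eta_k\bm\Lambda)\bm E_\theta\bm U\bm H\bm e_k=\bm U\bm H\bm e_j$ is annihilated by $\bm P^\perp$. Expanding the exponential gives
\[
\bm b=\bm P^\perp(\bm E_\theta\bm U\bm H\bm x+\bm\Lambda\bm E_\theta\bm U\bm H\bm y+\bm z),
\]
where $\bm x$ is $\bm c$ with its near entries set to zero, and
\[
\bm y=-\jj2\pi\diag(\bm\eta)\bm c,\qquad\bm z=-\sum_{q\ge2}\frac{(\jj2\pi)^q}{q!}\bm\Lambda^q\bm E_\theta\bm U\bm H\diag(\bm\eta)^q\bm c.
\]
We have $\norm{\bm x}\le\norm{\bm\Psi\bm c}/a$, $\norm{\bm y}\le2\pi\norm{\bm\Psi\bm c}$, and $\norm{\bm z}\le e^{2\pi}a\norm{\bm\Psi\bm c}\le\norm{\bm b}/2$. The two blocks of $\bm R(\theta)\bm H\bm c$ are $\bm U^*\bm E_\theta^*\bm b$ and $\bm U^*\bm E_\theta^*\bm\Lambda\bm b$. Taking the inner product of the expansion with $\bm b=\bm P^\perp\bm b$ therefore yields
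\[
\norm{\bm b}^2/2\le(a^{-1}+2\pi)\,\norm{\bm\Psi\bm c}\,\norm{\bm R(\theta)\bm H\bm c}.
\]
Together with \eqref{eq:blow}, this proves \eqref{eq:coercive}.
\end{IEEEproof}

Choose $c$ in the proposition so small that $w\le1/2$, $nS\mu^2<1/2$, and $c\le1/(20C_1)$. This is possible because $n^3\lesssim nS\lesssim S\log S$. Since $\norm{\bm H}\le1$, \eqref{eq:coercive} implies
\begin{equation}\label{eq:sigmaR}
\sigma_S(\bm R(\theta))\ge\frac{\min\{1,d(\theta,\mathcal D)\}}{C_1\rho^3}.
\end{equation}
By \eqref{eq:hyp}, $\sigma_S(\widehat{\bm R}(\theta))\ge1/(2C_1\rho^3)>2\delta$ whenever $d(\theta,\mathcal D)\ge1$. Hence the first bound in \eqref{eq:hyp} applies at every point of $\mathcal C$.

Next we interpret feasibility. For a list $\mathcal L$ put
\[
\mathcal K_i(\mathcal L)=\{k:\ \psi_k(\alpha)\le ir\text{ for all }(\alpha,+)\in\mathcal L,\ \ \psi_k(\alpha)>w-ir\text{ for all }(\alpha,-)\in\mathcal L\}.
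\]

\begin{lemma}\label{lem:test}
Let $\mathcal L$ have length $\ell\le n$. If $\mathcal K_\ell(\mathcal L)\ne\emptyset$, then $\mathcal L$ is feasible. If $\mathcal L$ is feasible, then $\mathcal K_{\ell+1}(\mathcal L)\ne\emptyset$.
\end{lemma}

\begin{IEEEproof}
For any $k$, let $\bm v=\bm H\bm e_k/\norm{\bm H\bm e_k}$, and let $\theta_j$ be a grid point nearest to $\tau_j-\tau_k$. Then $d(\theta_j,\tau_j-\tau_k)\le\delta/18\le r/2$. Lemma~\ref{lem:residual} and \eqref{eq:hyp} give $\norm{\widehat{\bm R}(\theta_j)\bm v}\le2\delta$, so $\theta_j\in\mathcal C$. Since $B\Delta\ge3$, the points $\theta_j$ are at mutual distance $d>2$. Set $\bm W=\bm W_{\theta_j}=\bm v\bm v^*$ for all $j$, and set the other matrices to zero. This satisfies \eqref{eq:mass}--\eqref{eq:fit}. If $k\in\mathcal K_\ell(\mathcal L)$, the triangle inequality shows that it also satisfies \eqref{eq:plus} and \eqref{eq:minus}.

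Conversely, take a feasible point. Let $p_k\ge0$ and $p_k(\theta)\ge0$ be the $k$th diagonal entries of $\bm H^{-1}\bm W(\bm H^{-1})^*$ and $\bm H^{-1}\bm W_\theta(\bm H^{-1})^*$. Then $\sum_kp_k\ge\tr\bm W=1$, and each matrix relation between the $\bm W_\theta$ and $\bm W$ holds also between the $p_k(\theta)$ and $p_k$. By \eqref{eq:fit} and \eqref{eq:hyp}, $\norm{\bm R(\theta)\bm W_\theta^{1/2}}_{\mathrm F}\le3\delta\sqrt{\tr\bm W_\theta}$. Applying \eqref{eq:coercive} to the columns of $\bm H^{-1}\bm W_\theta^{1/2}$ gives
\begin{equation}\label{eq:moment}
\sum_kp_k(\theta)\psi_k(\theta)^2\le\mu^2\tr\bm W_\theta .
\end{equation}
Let $f_k=\sum_{\theta:\psi_k(\theta)=1}p_k(\theta)$. Summing \eqref{eq:moment} over $\theta$ gives $\sum_kf_k\le S\mu^2$. The remaining mass $Sp_k-f_k$ lies in the $S$ disjoint arcs $J_{jk}=\{\theta:d(\theta,\tau_j-\tau_k)<1\}$, each of which carries at most $p_k$ by \eqref{eq:pack}. Therefore
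\begin{equation}\label{eq:full}
\sum_{\theta\in J_{jk}}p_k(\theta)\ge p_k-f_k\qquad\text{for all }j,k.
\end{equation}

Fix one entry of $\mathcal L$, and let $\mathcal V$ be the set of $k$ that violate the corresponding condition in $\mathcal K_{\ell+1}(\mathcal L)$.

Suppose that the entry is $(\alpha,+)$. For $k\in\mathcal V$ we have $\psi_k>r/2$ on the arc in \eqref{eq:plus}, and this arc carries mass exactly $p_k$. Summing \eqref{eq:moment} over the arc gives $\sum_{k\in\mathcal V}p_k\le4\mu^2/r^2$.

Suppose that the entry is $(\alpha,-)$. For each $k\in\mathcal V$ there is $j$ with $d(\alpha,\tau_j-\tau_k)\le w-(\ell+1)r$. By \eqref{eq:minus}, every $\theta\in J_{jk}$ with $\bm W_\theta\neq\bm0$ satisfies $\psi_k(\theta)=d(\theta,\tau_j-\tau_k)>r/2$. All these arcs $J_{jk}$ lie in $\{\theta:d(\theta,\alpha)\le2\}$, on which $\sum\tr\bm W_\theta\le2$ by \eqref{eq:pack}. Now \eqref{eq:moment} and \eqref{eq:full} give $\sum_{k\in\mathcal V}(p_k-f_k)\le8\mu^2/r^2$.

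There are at most $n$ entries, so
\[
\sum_{k\notin\mathcal K_{\ell+1}(\mathcal L)}p_k\le n\left(\frac{8\mu^2}{r^2}+S\mu^2\right)=\frac12+nS\mu^2<1\le\sum_kp_k.
\]
Hence $\mathcal K_{\ell+1}(\mathcal L)$ is nonempty.
\end{IEEEproof}

We now follow the search. By Lemma~\ref{lem:test}, every list of length $\ell$ in the queue has $\mathcal K_{\ell+1}\ne\emptyset$; this is trivial for the empty list. Suppose that the search does not stop at any list of length less than $n$. It then produces $2^n>S$ lists of length $n$. Any two of them contain the same $\alpha$ with opposite signs. Since $w-(n+1)r=(n+1)r$, their sets $\mathcal K_{n+1}$ are disjoint nonempty subsets of $[S]$, which is impossible.

Thus the search stops at a list $\mathcal L$ of length $\ell<n$. Take $k\in\mathcal K_{\ell+1}(\mathcal L)$. For the grid points $\theta_j\in\mathcal C$ in the proof of Lemma~\ref{lem:test}, we have $k\in\mathcal K_{\ell+1}(\mathcal L+(\theta_j,+))$, so $\theta_j\in\mathcal P$. Every $\alpha\in\mathcal P$ satisfies $\psi_k(\alpha)\le w$. Otherwise $k\in\mathcal K_{\ell+1}(\mathcal L+(\alpha,-))$, and the search would not have stopped. So $\mathcal P$ consists of $S$ nonempty groups, each within $d$-distance $w\le1/2$ of one point of $\T_k$. Distances are at most $1$ within a group and at least $2$ between groups. The output contains exactly one point of each group, whence
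\[
\md_*(\T,\widehat\T)\le w/B\lesssim\rho^3\delta\log^{3/2}(S)/B.
\]

It remains to count operations. By \eqref{eq:sigmaR}, $\mathcal C$ lies within $d$-distance $\mu$ of the at most $S^2$ points of $\mathcal D$, so $|\mathcal C|\lesssim\rho^3S^2$. Fewer than $2S$ lists are processed, with at most $2|\mathcal C|$ tests each. To find $\mathcal C$, use dyadic grids of mesh $h/B$. Begin with $h$ a sufficiently small constant multiple of $\rho^{-3}$, or with the final grid if that is coarser. At each level retain the points with $\sigma_S(\widehat{\bm R})\le4\delta+18h$, and at the next level examine only points within $d$-distance $h$ of these. By the Lipschitz bound, the point nearest to any element of $\mathcal C$ is always retained. By \eqref{eq:hyp} and \eqref{eq:sigmaR}, all retained points are within $O(\rho^3h)$ of $\mathcal D$, so there are $O(\rho^3S^2)$ per level. This completes the proof.

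\subsection{Proof of Theorem~\ref{thm:uniform}}
We verify stability and then the perturbation bounds \eqref{eq:hyp}.

\begin{lemma}\label{lem:uniform}
If $\Omega=\{0,\dots,B\}$ and $B\ge3/\Delta+2$, then $(\Omega,\T)$ is $\gamma$-stable for an absolute constant $\gamma$.
\end{lemma}

\begin{IEEEproof}
Write $\bm\phi_p(t)=(e^{-\jj2\pi mt})_{m=0}^{p-1}$. By the large sieve bounds in \cite{Moi}, the Gram matrix of the vectors $\bm\phi_p(t)$ over a $\Delta$-separated set has its eigenvalues in $[p-1-1/\Delta,\ p+1/\Delta]$. Here $N=B+1\ge3(1+1/\Delta)\ge9$, which gives \eqref{eq:stab1}. Put
\[
n_0=\lceil3N/8\rceil,\qquad n_1=N-n_0+1,\qquad n_2=n_1-n_0+1>N/4.
\]
For length $n_0$, the smallest eigenvalue is at least $3N/8-N/3=N/24$.

We use two observations. First, for $N/4\le p\le N$ and $\eta=|t-t'|_{\mathbb T}$,
\begin{equation}\label{eq:two}
\dist^2(\bm\phi_p(t),\mathbb C\bm\phi_p(t'))=\frac1p\sum_{m,m'=0}^{p-1}\big(1-\cos2\pi(m-m')\eta\big)\gtrsim N\min\{1,N\eta\}^2.
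\end{equation}
For $p\eta\le3/4$, this follows from $1-\cos2\pi x\gtrsim x^2$ on $|x|\le3/4$. Otherwise it follows from $|\bm\phi_p(t)^*\bm\phi_p(t')|\le1/(2\eta)\le2p/3$.

Second, let $\{t_k\}$ be $\Delta$-separated, let $\{t_i'\}$ be any finite set, and let $\bm x=\sum_kc_k\bm\phi_{p+n_0-1}(t_k)-\sum_id_i\bm\phi_{p+n_0-1}(t'_i)$. Then
\begin{equation}\label{eq:hankel}
24\norm{\bm x}^2\ge\sum_k|c_k|^2\dist^2\big(\bm\phi_p(t_k),\operatorname{span}_i\bm\phi_p(t_i')\big).
\end{equation}
Indeed, the $p\times n_0$ Hankel matrix of $\bm x$ has squared Frobenius norm at most $N\norm{\bm x}^2$. Let $\bm\Pi$ project onto the orthogonal complement of the span in \eqref{eq:hankel}. Multiplying the Hankel matrix by $\bm\Pi$ leaves $\sum_kc_k\bm\Pi\bm\phi_p(t_k)\bm\phi_{n_0}(t_k)^\top$, whose squared Frobenius norm is at least $(N/24)\sum_k|c_k|^2\norm{\bm\Pi\bm\phi_p(t_k)}^2$.

Now fix $t$, let $\tau_i$ be a nearest location, and let $\bm x=\bm\phi_{n_1}(t)-\sum_jd_j\bm\phi_{n_1}(\tau_j)$ with arbitrary $d_j$. Apply \eqref{eq:hankel} to $-\bm x$, with $p=n_2$, the separated set $\T$, and the second set $\{t\}$. Since $|t-\tau_j|_{\mathbb T}\ge\Delta/2\ge1/N$ for $j\ne i$, \eqref{eq:two} gives $N\sum_{j\ne i}|d_j|^2\lesssim\norm{\bm x}^2$. The upper large sieve bound then gives $\norm{\bm\phi_{n_1}(t)-d_i\bm\phi_{n_1}(\tau_i)}\lesssim\norm{\bm x}$. Using \eqref{eq:two} again, we obtain
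\[
\dist^2\big(\bm\phi_{n_1}(t),\operatorname{span}_j\bm\phi_{n_1}(\tau_j)\big)\gtrsim N\min\{1,N|t-\tau_i|_{\mathbb T}\}^2.
\]
Finally, \eqref{eq:hankel} with $p=n_1$, $t_k=\tau_k+\theta$, and the second set $\T$ gives \eqref{eq:stab2}.
\end{IEEEproof}

\begin{lemma}\label{lem:noise}
Let $(\Omega,\T)$ be $\gamma$-stable, $u\ge1$, and $\varepsilon=\varepsilon(N)$. There are $C,C_2,c>0$ such that the following holds if $NL\ge C\nu^2$ and $\varepsilon\sqrt{S+u+\log B}\le c$. With probability at least $1-e^{-u}$, the matrices in \eqref{eq:Ahat} are well defined and, for some choice of $\bm U$,
\[
\sup_{d(\theta,\mathcal D)\le1}\norm{\widehat{\bm R}(\theta)-\bm R(\theta)}\le C_2\varepsilon\sqrt{S+u},\qquad
\sup_{\theta\in\mathbb T}\norm{\widehat{\bm R}(\theta)-\bm R(\theta)}\le C_2\varepsilon\sqrt{S+u+\log B}.
\]
\end{lemma}

\begin{IEEEproof}
It suffices to obtain failure probability $O(e^{-u})$, since $u$ can then be increased by a constant. Let $\bm Z_0$ be a $p\times q$ matrix of i.i.d.\ circular Gaussians of variance $2\sigma^2$, let $\bm D$ be a fixed diagonal matrix with $\norm{\bm D}\le1$, and let $v\ge q$. Each of the standard bounds
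\begin{equation}\label{eq:gauss}
\norm{\bm Z_0}\lesssim\sigma(\sqrt p+\sqrt v),\qquad\norm{\bm Z_0^*\bm D\bm Z_0-2\sigma^2\tr(\bm D)\bm I}\lesssim\sigma^2(\sqrt{pv}+v)
\end{equation}
holds with probability at least $1-e^{-v}$. The first is \cite[Theorem 4.4.5]{Ver}. For the second, treat the real and imaginary parts of $\bm D$ separately, apply Bernstein's inequality \cite[Theorem 2.8.1]{Ver} to $\sum_mD_{mm}|(\bm Z_0\bm x)_m|^2$, and take a union bound over a $1/4$-net of the unit sphere of size $9^{2q}$.

Put $s^2=NL\sigma^2/\nu$. Then $s_0:=\sigma_S(\bm Y)\ge s/\gamma$, and
\begin{equation}\label{eq:s}
\varepsilon=\frac\sigma s+\frac{\sigma^2\sqrt{N+L}}{s^2},\qquad\frac{\sigma^2\sqrt{NL}}{s^2}\le C^{-1/2}.
\end{equation}

\emph{Step 1: the compression retains the signal.} Let $\bm Z_-=\bm Z-\bm Z'$. Put $(\bm Y_1,\bm Z_1)=(\bm Y,\bm Z_-)$ if $L\le N$, and $(\bm Y_1,\bm Z_1)=(\bm Y^*,\bm Z_-^*)$ otherwise. These matrices have $p=N\vee L$ rows. Let $\bm U_1$ be an orthonormal basis of the range of $\bm Y_1$. By \eqref{eq:gauss}, with probability at least $1-2e^{-u}$,
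\[
\beta:=2\norm{\bm U_1^*\bm Z_1}^2+\norm{\bm Z_1^*\bm Z_1-2\sigma^2p\bm I}\lesssim\sigma^2(\sqrt{NL}+\sqrt{pu}+u).
\]
By \eqref{eq:s} and the hypotheses, $\beta\le s_0^2/12$. For a unit vector $\bm x$ and $a=\norm{\bm Y_1\bm x}$, expanding the square gives
\begin{equation}\label{eq:sandwich}
a^2/2-\beta\le\norm{(\bm Y_1+\bm Z_1)\bm x}^2-2\sigma^2p\le3a^2/2+\beta.
\end{equation}
The min-max principle yields $\sigma_S^2(\bm Y_1+\bm Z_1)\ge2\sigma^2p+s_0^2/2-\beta$. If $\bm x$ lies in the leading $S$-dimensional right singular subspace of $\bm Y_1+\bm Z_1$, it follows that $a^2\ge2s_0^2/9\ge2\beta$.

For $L\le N$, this says that $\sigma_S(\bm Y\widehat{\bm V})\gtrsim s$. For $L>N$, every unit vector in the range of $\widehat{\bm V}$ has the form $\bm x'=(\bm Y_1+\bm Z_1)\bm x/\norm{(\bm Y_1+\bm Z_1)\bm x}$ for such an $\bm x$. Since $\norm{\bm U_1^*\bm Z_1}\le a/2$, \eqref{eq:sandwich} gives
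\[
\norm{\bm Y\bm x'}\ge|(\bm Y_1\bm x)^*\bm x'|\ge\frac{a^2/2}{\sqrt{2\sigma^2L+2a^2}},
\]
and the right-hand side increases with $a$. In both cases $s_1:=\sigma_S(\bm Y\widehat{\bm V})\gtrsim s^2/\sqrt{s^2+\sigma^2L}$. With \eqref{eq:s}, this implies
\begin{equation}\label{eq:s1}
\frac{\sigma}{s_1}\lesssim\varepsilon,\qquad\frac{\sigma^2\sqrt N}{s_1^2}\lesssim\frac{\sigma^2\sqrt N}{s^2}+\frac{\sigma^2\sqrt L}{s^2}\cdot\frac{\sigma^2\sqrt{NL}}{s^2}\lesssim\varepsilon.
\end{equation}

\emph{Step 2: concentration.} Condition on $\widehat{\bm Y}_-$. Write $\bm Y\widehat{\bm V}=\bm U_0\bm K$ in polar form. Then $\bm U_0$ is an orthonormal basis of the signal subspace and $\norm{\bm K^{-1}}=1/s_1$. By independence, $\bm F=\bm U_0\bm K+\bm Z_0$, where $\bm Z_0$ is an $N\times S$ Gaussian matrix as in \eqref{eq:gauss}. The error
\begin{align*}
\mathcal E(\bm D)&:=\bm K^{-1}\bm C(\bm D)\bm K^{-1}-\bm U_0^*\bm D\bm U_0\\
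&=\bm U_0^*\bm D\bm Z_0\bm K^{-1}+\bm K^{-1}\bm Z_0^*\bm D\bm U_0+\bm K^{-1}\big(\bm Z_0^*\bm D\bm Z_0-2\sigma^2\tr(\bm D)\bm I\big)\bm K^{-1}
\end{align*}
is linear in $\bm D$. Each of the first two terms involves only the projection of $\bm Z_0$ onto a fixed subspace of dimension at most $S$. Thus, for fixed $\norm{\bm D}\le1$ and $v\ge S$, \eqref{eq:gauss} and \eqref{eq:s1} give $\norm{\mathcal E(\bm D)}\lesssim\varepsilon\sqrt v+\varepsilon^2v$ with probability at least $1-3e^{-v}$.

Fix a center $\alpha$ and suppose that $\varepsilon\sqrt v\le1$. For every integer $q\ge0$, apply the last bound to $\bm\Lambda^q\bm E_\alpha$ with $v+q$ in place of $v$. The total failure probability is $O(e^{-v})$. Expanding $\bm E_\theta$ about $\alpha$, we obtain for $p=0,1$
\[
\sup_{d(\theta,\alpha)\le1}\norm{\mathcal E(\bm\Lambda^p\bm E_\theta)}\le\sum_{q\ge0}\frac{(2\pi)^q}{q!}\norm{\mathcal E(\bm\Lambda^{p+q}\bm E_\alpha)}\lesssim\varepsilon\sqrt v.
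\]
Take a union bound over $\alpha\in\mathcal D$ with $v=3S+u$, and over the $B$ centers $i/B$ with $v=S+u+\log B$. Since $0\in\mathcal D$, we have in particular $\norm{\mathcal E(\bm I)}\lesssim\varepsilon\sqrt{S+u}$, and this norm is at most $1/2$ if $c$ is small.

\emph{Step 3: normalization.} Put $\bm J=\bm I+\mathcal E(\bm I)$. Then $\bm C(\bm I)=\bm K\bm J\bm K$ is positive definite, and $\bm O=\bm J^{1/2}\bm K\bm C(\bm I)^{-1/2}$ is unitary. For $\bm D=\bm\Lambda^p\bm E_\theta$,
\[
\widehat{\bm A}_p(\theta)=\bm O^*\bm J^{-1/2}\big(\bm U_0^*\bm D\bm U_0+\mathcal E(\bm D)\big)\bm J^{-1/2}\bm O.
\]
With $\bm U=\bm U_0\bm O$, we get $\norm{\widehat{\bm A}_p(\theta)-\bm A_p(\theta)}\lesssim\norm{\mathcal E(\bm I)}+\norm{\mathcal E(\bm D)}$. Substituting in \eqref{eq:R} and using $\norm{\bm A_p}\le1$ proves the lemma.
\end{IEEEproof}

To prove the theorem, take $B=M$ and $N=M+1$, so that $\varepsilon(N)$ and $\varepsilon(M)$ are comparable. Since
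\[
\varepsilon(M)^2\le\frac{2\nu}{ML}+\frac{2\nu^2}{ML^2}+\frac{2\nu^2}{M^2L},
\]
a large constant in \eqref{eq:cond} makes both $Q\varepsilon(N)^2$ and $\nu^2/(NL)$ as small as we wish. Lemmas~\ref{lem:uniform} and~\ref{lem:noise} then give all the hypotheses of Proposition~\ref{prop:det} with $\delta=C_2\varepsilon(N)\sqrt{S+u}$. Its conclusion is \eqref{eq:main}.

\subsection{Proof of Theorem~\ref{thm:random}}
Only stability needs a new argument. The subspace spanned by $\bm\Phi$ and $\bm E_\theta\bm\Phi$ degenerates as $\theta$ approaches $\mathcal D$, so we use divided differences as a basis.

\begin{lemma}\label{lem:random}
Under the assumptions of Theorem~\ref{thm:random}, with probability at least $1-1/\widetilde M$ we have $M/2\le N\le4M$, and $(\Omega,\T)$ is $\gamma$-stable for an absolute constant $\gamma$.
\end{lemma}

\begin{IEEEproof}
We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tro}. Consider a sum of independent positive semidefinite $q\times q$ matrices of norm at most $b$, whose mean has extreme eigenvalues $m_-$ and $m_+$. The spectrum of the sum lies in $[m_-/2,2m_+]$ except with probability $2qe^{-m_-/(8b)}$. For vectors $\bm a_0,\dots,\bm a_B$, put $\bm\Sigma=\sum_i\beta_i(\bm a_{i-1}\bm a_{i-1}^*+\bm a_i\bm a_i^*)$. Then
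\[
\tfrac12\bm\Sigma\preceq\sum_{m\in\Omega}\bm a_m\bm a_m^*\preceq\bm\Sigma,\qquad
\frac MB\sum_{m=0}^B\bm a_m\bm a_m^*\preceq\mathbb E\bm\Sigma\preceq\frac{2M}B\sum_{m=0}^B\bm a_m\bm a_m^*.
\]
This has the following consequence. Suppose that a fixed matrix with rows indexed by $0,\dots,B$ has at most $2S$ columns, bounded entries, and all singular values of order $\sqrt B$. Then its restriction to $\Omega$ has all singular values of order $\sqrt M$, except with probability $4Se^{-cM/S}$. The scalar case gives $M/2\le\sum_i\beta_i\le N\le2\sum_i\beta_i\le4M$, except with probability $2e^{-M/8}$. By Lemma~\ref{lem:uniform}, these statements yield \eqref{eq:stab1}.

Fix $\alpha\notin\mathcal D$, and consider $\theta$ with $B|\theta-\alpha|\le1$. If $\psi_k(\alpha)<1$, let $\tau_j$ be the location nearest to $\tau_k+\alpha$. Write $\tau_k+\theta=\tau_j+\eta_k(\theta)/B$ modulo one, where $\eta_k$ is continuous and $|\eta_k(\alpha)|=\psi_k(\alpha)$, and put
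\[
\bm\xi_k(\theta)=\frac{\bm\phi(\tau_k+\theta)-\bm\phi(\tau_j)}{\eta_k(\theta)}=-\jj2\pi\bm\Lambda\int_0^1\bm\phi\big(\tau_j+x\eta_k(\theta)/B\big)\,dx.
\]
For the other $k$, put $\eta_k\equiv1$ and $\bm\xi_k(\theta)=\bm\phi(\tau_k+\theta)$. Let $\bm\Xi(\theta)$ have these columns. Its entries are bounded by $2\pi$ and are $2\pi^2B$-Lipschitz in $\theta$. Moreover,
\begin{equation}\label{eq:dd}
\bm E_\theta\bm\Phi\bm c-\bm\Phi\bm d=\bm\Phi\bm d'+\bm\Xi(\theta)\bm y,\qquad y_k=\eta_k(\theta)c_k,
\end{equation}
for a suitable $\bm d'$. We have $\norm{\bm y}\ge\norm{\bm\Psi(\theta)\bm c}$, with equality at $\theta=\alpha$.

Consider first the full array and $\theta=\alpha$. Since no $\eta_k(\alpha)$ vanishes, every pair $(\bm d',\bm y)$ occurs in \eqref{eq:dd}. Lemma~\ref{lem:uniform} shows that $\bm x=\bm\Phi\bm d'+\bm\Xi(\alpha)\bm y$ satisfies $\norm{\bm x}\gtrsim\sqrt B\norm{\bm y}$. Expanding $\bm\phi(\tau_j)=\exp(\jj2\pi\eta_k\bm\Lambda)\bm E_\alpha\bm\phi(\tau_k)$ as in Lemma~\ref{lem:residual} gives $\norm{\bm\Xi(\alpha)}\le e^{2\pi}\norm{\bm\Phi}\lesssim\sqrt B$. Hence also $\sqrt B\norm{\bm d'}\lesssim\norm{\bm x}+\norm{\bm\Xi(\alpha)\bm y}\lesssim\norm{\bm x}$. All $2S$ singular values of $[\bm\Phi,\bm\Xi(\alpha)]$ are therefore of order $\sqrt B$.

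After restriction to $\Omega$ they are of order $\sqrt M$, except with probability $4Se^{-cM/S}$. On $\Omega$ we have $\norm{\bm\Xi(\theta)-\bm\Xi(\alpha)}\le2\pi^2\sqrt{NS}\,d(\theta,\alpha)$. So the lower bound persists for $d(\theta,\alpha)\le c'/\sqrt S$, and \eqref{eq:dd} gives \eqref{eq:stab2} for these $\theta$. We can cover $\mathbb T$ by $O(B\sqrt S)$ such arcs with centers outside $\mathcal D$. The total failure probability is $O(BS^{3/2}e^{-cM/S})$, which is at most $1/B$ because $S\le B$ and $M\ge CS\log B$.
\end{IEEEproof}

Condition on a set $\Omega$ as in Lemma~\ref{lem:random}. Then $\varepsilon(N)$ and $\varepsilon(M)$ are comparable, and the last paragraph of the proof of Theorem~\ref{thm:uniform} applies with $B=\widetilde M$. This proves the theorem.

\subsection{Proof of Theorem~\ref{thm:lower}}
Rescale so that $\sigma=1$ and $G_{\min}^2\lambda=1/\nu$. We place a prior on $(\bm G,\bm X)$. Suppose that the resulting laws of the data under $\T_0$ and $\T_1$ are at total variation distance at most $t$. By the triangle inequality for $\md_*$, every estimator then has error at least $\md_*(\T_0,\T_1)/2$ with probability at least $(1-t)/2$ under one of the two laws, and hence for some instance. For part (a) we need the following bound.

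\begin{lemma}\label{lem:fisher}
Let $\bm y=e^{\jj\varphi}\bm a(\eta)+\bm z$, where $\varphi$ is uniform on $[0,2\pi)$, $\bm z$ is an independent standard circular Gaussian vector, and $\bm a$ is smooth with constant norm $b>0$. The Fisher information for $\eta$ is at most $8\min\{1,b^2\}\norm{\dot{\bm a}}^2$.
\end{lemma}

\begin{IEEEproof}
Revealing $\varphi$ can only increase the information, and it makes the information $2\norm{\dot{\bm a}}^2$. This settles the case $b\ge1$. In general, the density is a factor independent of $\eta$ times $h(|\bm a^*\bm y|^2)$, where $h(x)=\sum_{i\ge0}x^i/(i!)^2$ satisfies $0\le h'\le h$. So the score is at most $\big|\partial_\eta|\bm a^*\bm y|^2\big|$ in absolute value. The component of $\dot{\bm a}$ along $\bm a$ is an imaginary multiple of $\bm a$ and does not contribute to this derivative. If $\dot{\bm a}_\perp$ is the orthogonal component, the score is therefore bounded by $2|\bm a^*\bm y|\,|\dot{\bm a}_\perp^*\bm z|$. The two factors are independent, so the information is at most $4(b^4+b^2)\norm{\dot{\bm a}}^2$. This settles the case $b\le1$.
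\end{IEEEproof}

\emph{Part (a).} Let $\T_0$ be equispaced, and obtain $\T_\eta$ by moving $\tau_1$ by $\eta\in[0,1/B]$. Its separation is $1/S-\eta\ge5/(6S)$, so $B\ge3/\Delta+2$. The separation is shift invariant and $2$-Lipschitz with respect to $\md$, which gives $\md_*(\T_0,\T_\eta)\ge\eta/2$. Suppose that the Fisher information is at most $I$ along this path. Then the densities satisfy $\norm{\sqrt{f_\eta}-\sqrt{f_0}}_{L^2}\le\eta\sqrt I/2$, and this norm bounds the total variation distance. Taking $\eta=\min\{1/B,I^{-1/2}\}$ gives an error of at least $\eta/4$ with probability at least $1/4$. We bound $I$ for two priors.

First take $\bm X=\sqrt{L\lambda}\,[\bm I_S,\bm0]$, and give the $G(m)$ independent uniform phases. The $N$ rows of the data are independent and have the form in Lemma~\ref{lem:fisher}, with $b^2=SL/\nu$ and $\norm{\dot{\bm a}}^2\le(2\pi B)^2L/\nu$. Hence we may take
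\[
I^{-1/2}\gtrsim\frac1B\left(\sqrt{\frac\nu{NL}}\vee\frac{\nu}{L\sqrt{NS}}\right).
\]

Next take $G\equiv G_{\min}$ and $L'=L-S+1\ge L/S$. Let the first $S-1$ columns of $\bm X$ be $\sqrt{L\lambda}\,\bm e_2,\dots,\sqrt{L\lambda}\,\bm e_S$. Let each of the other $L'$ columns be $\sqrt{L\lambda/L'}\,\bm e_1$ times an independent uniform phase. Then $\bm R_{\bm X}=\lambda\bm I$. Only the last $L'$ columns of the data depend on $\eta$, and they have $b^2=NL/(\nu L')$ and $\norm{\dot{\bm a}}\le2\pi Bb$. The information is $O(B^2L'b^4)$, so we may take
\[
I^{-1/2}\gtrsim\frac{\nu}{BN\sqrt{LS}}.
\]
The better of the two priors gives part (a).

\emph{Part (b).} Divide the columns into $S$ groups of sizes $L_k\ge L/(2S)$. Let the columns of $\bm X_0$ in group $k$ equal $\sqrt{L\lambda/L_k}\,\bm e_k$. Multiply the columns of $\bm X_0$ and the diagonal entries of $G_{\min}\bm I$ by independent random signs. For any $\T$, the $\chi^2$-divergence of the law of the data from that of pure noise satisfies
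\[
1+\chi^2=\mathbb E\exp(\bm\zeta^\top\bm A\bm\zeta'),\qquad A_{ml}=2|G_{\min}(\bm\Phi\bm X_0)_{ml}|^2\le4S/\nu,
\]
where $\bm\zeta,\bm\zeta'$ are independent vectors of random signs. By hypothesis, $\norm{\bm A}_{\mathrm F}\le1/4$. Since $\cosh x\le e^{x^2/2}$, replacing each sign vector in turn by a standard Gaussian vector can only increase the expectation. Thus
\[
1+\chi^2\le\det(\bm I-\bm A^\top\bm A)^{-1/2}\le(15/16)^{-1/2}.
\]
The total variation distance from pure noise is at most $\sqrt{\chi^2}/2<1/10$. The laws under $\T_0$ and $\T_1$ are therefore within $1/5$ of each other, which proves part (b).

\begin{thebibliography}{99}
\bibitem{KL} M.~Kalra and K.~Lee, ``Stable estimation of pulses of unknown shape from multiple snapshots via ESPRIT,'' \emph{IEEE Trans. Signal Process.}, 2024; arXiv:2308.16265.
\bibitem{PK} A.~Paulraj and T.~Kailath, ``Direction of arrival estimation by eigenstructure methods with unknown sensor gain and phase,'' in \emph{Proc. ICASSP}, 1985.
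\bibitem{ELT} Y.~C. Eldar, W.~Liao, and S.~Tang, ``Sensor calibration for off-the-grid spectral estimation,'' \emph{Appl. Comput. Harmon. Anal.}, 2020.
\bibitem{RK} R.~Roy and T.~Kailath, ``ESPRIT---estimation of signal parameters via rotational invariance techniques,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, 1989.
\bibitem{BD} Y.~Bresler and A.~H. Delaney, ``Resolution of overlapping echoes of unknown shape,'' in \emph{Proc. ICASSP}, 1989.
\bibitem{ASO} D.~Ast\'ely, A.~L. Swindlehurst, and B.~Ottersten, ``Spatial signature estimation for uniform linear arrays with unknown receiver gains and phases,'' \emph{IEEE Trans. Signal Process.}, 1999.
\bibitem{SG} A.~L. Swindlehurst and J.~H. Gunther, ``Methods for blind equalization and resolution of overlapping echoes of unknown shape,'' \emph{IEEE Trans. Signal Process.}, 1999.
\bibitem{LZGL} W.~Li, Z.~Zhu, W.~Gao, and W.~Liao, ``Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation,'' \emph{IEEE Trans. Signal Process.}, 2022.
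\bibitem{HL} W.~Huang and P.~Liu, ``Stability analysis of single- and multi-snapshot ESPRIT,'' arXiv:2611.13633, 2026.
\bibitem{GKFL} J.~Gabet, M.~Kalra, M.~Ferreira Da Costa, and K.~Lee, ``Global convergence of ESPRIT with preconditioned first-order methods for spike deconvolution,'' arXiv:2502.08035, 2025.
\bibitem{KFL} M.~Kalra, M.~Ferreira Da Costa, and K.~Lee, ``Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection,'' arXiv:2607.09593, 2026.
\bibitem{DELZ} Z.~Ding, E.~N. Epperly, L.~Lin, and R.~Zhang, ``The ESPRIT algorithm under high noise: Optimal error scaling and noisy super-resolution,'' in \emph{Proc. FOCS}, 2024.
\bibitem{FLL} A.~Fannjiang, W.~Li, and W.~Liao, ``Optimality of Gradient-MUSIC for spectral estimation,'' arXiv:2504.06842, 2025.
\bibitem{LLB} Y.~Li, K.~Lee, and Y.~Bresler, ``Identifiability in bilinear inverse problems with applications to subspace or sparsity-constrained blind gain and phase calibration,'' \emph{IEEE Trans. Inf. Theory}, 2017.
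\bibitem{WGYCS} W.~Wang, B.~Guo, Z.~Yang, S.~Chen, and J.~Shi, ``Jointly sparse blind deconvolution via Riemannian optimization,'' arXiv:2608.04465, 2026.
\bibitem{KC} C.~H. Knapp and G.~C. Carter, ``The generalized correlation method for estimation of time delay,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, 1976.
\bibitem{GLM} F.~Gamboa, J.-M. Loubes, and E.~Maza, ``Semi-parametric estimation of shifts,'' \emph{Electron. J. Stat.}, 2007.
\bibitem{Sch} R.~O. Schmidt, ``Multiple emitter location and signal parameter estimation,'' \emph{IEEE Trans. Antennas Propag.}, 1986.
\bibitem{PGW} M.~Pesavento, A.~B. Gershman, and K.~M. Wong, ``Direction finding in partly calibrated sensor arrays composed of multiple subarrays,'' \emph{IEEE Trans. Signal Process.}, 2002.
\bibitem{BKL} C.~Baiocchi, V.~Komornik, and P.~Loreti, ``Ingham--Beurling type theorems with weakened gap conditions,'' \emph{Acta Math. Hungar.}, 2002.
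\bibitem{CZ} T.~T. Cai and A.~Zhang, ``Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics,'' \emph{Ann. Statist.}, 2018.
\bibitem{Moi} A.~Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \emph{Proc. STOC}, 2015.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Tro} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\end{thebibliography}
\end{document}
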